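# The Ring Is Not the Fastest Order for Four or More Distributed Units: Block Kaczmarz Detection in Large Rayleigh Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed block Kaczmarz detection passes an estimate among $r$ distributed units (DUs), usually around a ring. We ask whether the ring is the fastest of all channel-independent visiting orders. We study the noiseless mean-square error with unit step-size under i.i.d. Rayleigh fading, in the large-system limit where the ratio of antennas per DU to user antennas tends to $c\in(1/r,1)$. The ring has the best asymptotic convergence factor if and only if $r\le3$. For every $r\ge4$ and every such $c$, it is strictly beaten by exchanging two neighboring DUs at long regular intervals. We also determine how much can be gained as the antenna ratio $rc$ tends to infinity. Relative to using fresh antennas at every iteration, the ring loses $(1-c)^{(1/2+o(1))r}$ in error exponent per loop. The least possible loss is $(1-c)^{(1+o(1))r}$, and an explicit order with a period of two loops attains it in this sense.**

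***Index Terms*—Distributed detection, massive MIMO, block Kaczmarz method, ring topology, free probability.**

## I. Introduction

Decentralized baseband architectures divide the antennas of a massive MIMO base station among several DUs. In the detector of Wang, Pan, Huang, Jin and Caire [1], each DU projects the current estimate onto its own equations and forwards the result. The next DU is drawn from those not used in the last $f$ iterations. The largest memory $f=r-1$ produces a ring, which [1] recommends over shorter memories and over the star topology. Since the ring postpones every repetition as long as possible, it is a natural candidate for the best order of all.

Most results on Kaczmarz orders concern an arbitrary fixed matrix. Random orders were analyzed in [2], [3], and worst-case bounds for cyclic methods appear in [4], [5]. For random data, Recht and Ré [6] compared sampling with and without replacement. The closest work is [7], which compares four shuffling rules for single-row updates on isotropic data and reports that one repeated order does best among them. These works compare particular rules. To our knowledge, optimality over all orders has not been examined for random channels.

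In this paper, we settle this question for the noiseless error with unit step-size in large Rayleigh channels. The contributions are as follows.

- With three DUs, no channel-independent order improves on the ring by more than a factor polynomial in the number of iterations (Theorem 2).
- With four or more DUs, a periodic order has a strictly smaller convergence factor than the ring, for every $c\in(1/r,1)$ (Theorem 3).
- As $rc\to\infty$, the best order squares the ring's loss, up to lower-order terms in the exponent (Theorems 4 and 5).

The gain has a simple source. The ring's error carries a prefactor $T^{-1/2}$ after $T$ iterations (Theorem 1). Switching to another ring earns this prefactor again, unless the new ring is the old one reversed. With three DUs, the reversed ring is the only other one.

Lowering a growth rate by rare switches is a known idea for the lower spectral radius of fixed matrices [8]. The proof below instead combines Haagerup's inequality [9] with a ping-pong argument. Other borrowed ideas are credited where they occur. We do not use the bounds of [1], because step (c) of its equation (23) requires blocks of full column rank.

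Section II gives the model, and Section III analyzes the ring. Section IV decides when the ring is optimal, Section V treats large antenna ratios, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm. The symbol $C$ denotes positive constants depending only on $r$ and $c$, and $\asymp$ means equality up to such constants. The residue of $a$ modulo $r$ is $\langle a\rangle\in\{0,\dots,r-1\}$. A word $u$ has length $|u|$ and reversal $\bar u$.

## II. Preliminary

### A. Distributed Block Kaczmarz Detection

Let $\mathbf H_1,\dots,\mathbf H_r\in\mathbb C^{q\times K}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, so that there are $N=rq$ receive antennas. DU $j$ observes $\mathbf y_j=\mathbf H_j\mathbf x$, where $\mathbf x$ is independent of the channel and $\mathbb E[\mathbf x\mathbf x^H]=\mathbf I$. An *order* is a sequence $w=(i_1,i_2,\dots)$ in $\{1,\dots,r\}$ that does not depend on the data. Starting from $\mathbf x^0=\mathbf 0$, the detector computes
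$$\mathbf x^t=\mathbf x^{t-1}+\mathbf H_{i_t}^\dagger(\mathbf y_{i_t}-\mathbf H_{i_t}\mathbf x^{t-1}).$$
The *ring* is the order $i_t\equiv t\pmod r$.

We fix $r$ and let $K\to\infty$ with $q/K\to c\in(1/r,1)$. Put $\beta=1-c$ and define
$$E_T(w)=\lim_{K\to\infty}\frac1K\,\mathbb E\|\mathbf x^T-\mathbf x\|^2,\qquad \gamma(w)=\liminf_{T\to\infty}E_T(w)^{1/T}.$$
All our upper bounds on $\gamma$ also hold with $\limsup$. Independent zero-mean noise would add a separate term to the mean-square error, which we do not study.

### B. The Large-System Model

Let $\mathcal W$ be the set of words over $\{1,\dots,r\}$ with no two equal adjacent letters, including the empty word $\emptyset$. For each $j$, this set splits into pairs $\{u,uj\}$, where $u$ does not end in $j$. Let $Q_j$ be the orthogonal projection on $\ell^2(\mathcal W)$ that acts on each such pair by
$$\begin{pmatrix}\beta&\sqrt{\beta c}\\ \sqrt{\beta c}&c\end{pmatrix}.\tag{1}$$
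Write $\delta_u$ for the basis vectors, and put $\Xi_j=(Q_j-\beta I)/\sqrt{\beta c}$ and $\kappa=(c-\beta)/\sqrt{\beta c}$. Then
$$\Xi_j\delta_u=\delta_{uj},\qquad \Xi_j\delta_{uj}=\delta_u+\kappa\delta_{uj}.\tag{2}$$
This is the standard free product construction.

**Lemma 1.** *For every order, $E_T(w)=\|e_T\|^2$, where $e_T=Q_{i_T}\cdots Q_{i_1}\delta_\emptyset$.*

*Proof.* A visit to DU $j$ multiplies the error by $\mathbf I-\mathbf H_j^\dagger\mathbf H_j$. These projections are independent and unitarily invariant, and their normalized ranks tend to $\beta$. By Voiculescu's theorem [10], the expected normalized trace of any product of them converges to the corresponding moment of free projections of trace $\beta$.

By (2), $\Xi_{u_n}\cdots\Xi_{u_1}\delta_\emptyset=\delta_u$ is orthogonal to $\delta_\emptyset$ for every nonempty $u\in\mathcal W$. Hence the $Q_j$ are free with mean $\beta$ in the state $\delta_\emptyset$, and have those same moments. □

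At iteration $t$, let $u^-$ be $u$ with its last letter removed if that letter is $i_t$, and let $u^-=u$ otherwise. Put $u^+=u^-i_t$. Writing $e_t(u)=(c/\beta)^{|u|/2}p_t(u)$, we obtain from (1)
$$p_t(u)=\beta\,p_{t-1}(u^-)+c\,p_{t-1}(u^+),\qquad p_0=\delta_\emptyset.\tag{3}$$
Equivalently, let a random word $Y_t$ start at $\emptyset$ and move to $Y_{t-1}^+$ with probability $c$ and to $Y_{t-1}^-$ otherwise. Then
$$e_t(u)=(\beta/c)^{|u|/2}\,\mathbb P(Y_t=u).\tag{4}$$
This is a form of Deodhar's expansion in Hecke algebras [11].

### C. Two Norm Estimates

For finitely supported $g:\mathcal W\to\mathbb R$, put $[g]=\sum_u g(u)\,\Xi_{u_{|u|}}\cdots\Xi_{u_1}$. Since $\Xi_j^2=I+\kappa\Xi_j$, every real polynomial in the $Q_j$ has this form. Since $[g]\delta_\emptyset=g$, it follows that $Q_{i_T}\cdots Q_{i_1}=[e_T]$.

Given an integer $M$, a *window* of a word is a run of $M$ consecutive letters. Part (a) below is a version of Haagerup's inequality [9].

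**Lemma 2.** *(a) If $g$ is supported on words of length at most $T$, then*
$$\|[g]\|\le C(T+1)^{3/2}\|g\|.$$

*(b) Let $\mathcal G,\mathcal G'$ be sets of words of length $M$, such that $\mathcal G$ contains no word of $\mathcal G'$ and no reversal of one. Let $g$ be supported on words of length at least $3M$ with all windows in $\mathcal G'$. Let $h$ be supported on words of length at least $2M$ whose last $2M$ letters have all windows in $\mathcal G$. Then*
$$\|[g]h\|\le CM^{3/2}\|g\|\|h\|.$$
*Moreover, $[g]h$ is supported on words of length at least $2M$ whose last $2M$ letters have all windows in $\mathcal G'$.*

*Proof.* Extend $g$ and $h$ by zero to strings outside $\mathcal W$. By (2), letters cancel at the junction of two words until either they no longer match or one is retained with weight $\kappa$. Thus, for $z\in\mathcal W$,
$$([g]h)(z)=\sum_{z=yu}\sum_v h(yv)g(\bar vu)+\kappa\sum_{z=yju}\sum_v h(yjv)g(\bar vju).\tag{5}$$

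Suppose that, among the nonzero terms of either sum, $|v|$ takes at most $n$ values, and $|u|$ takes at most $n$ values for each $z$. For a fixed value of $|v|$, the Cauchy–Schwarz inequality bounds the squared norm of the first sum by
$$n\sum_{y,u}\Big(\sum_v h(yv)^2\Big)\Big(\sum_v g(\bar vu)^2\Big)\le n\|h\|^2\|g\|^2.$$
The second sum is treated in the same way. Hence $\|[g]h\|\le(1+|\kappa|)n^{3/2}\|g\|\|h\|$. Taking $n=T+1$ proves (a).

In (b), we have $|v|<M$, since otherwise the last window of $v$ lies in $\mathcal G$ and its reversal lies in $\mathcal G'$. Consequently $|u|\ge2M$ and all windows of $u$ lie in $\mathcal G'$, which proves the claim about the support.

The window of $z$ immediately preceding $u$ lies in $\mathcal G$. So the longest suffix of $z$ with no window in $\mathcal G$ has length between $|u|$ and $|u|+M-1$. This leaves at most $M$ values of $|u|$ for each $z$, and we may take $n=M$. □

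## III. Convergence of the Ring

We first compute the benchmark. Spectra of related products of large random matrices were studied in [12], and a square-root prefactor is known for the dynamics generated by Ginibre matrices [13]. Here we need both the prefactor and the shape of $e_T$, so we give a direct derivation.

Since $1/r<c<1$, there is a unique $\lambda\in(0,1)$ with
$$c\,(1+\lambda^2+\dots+\lambda^{2(r-1)})=1.\tag{6}$$
Put $R(\mu)=\beta/\mu+c\mu^{r-1}$ and $\rho=R(\lambda)$. By (6), $\pi(a)=(c/\beta)\lambda^{2a}$ is a probability distribution on $\{1,\dots,r-1\}$.

For $r\ge3$, the strict arithmetic–geometric mean inequality gives $\beta=c\sum_{a=1}^{r-1}\lambda^{2a}>c(r-1)\lambda^r$. This says that
$$R'(\lambda)<0.\tag{7}$$

**Theorem 1.** *For $r\ge3$ and $c\in(1/r,1)$, the ring satisfies $E_T\asymp\rho^{2T}T^{-1/2}$. In particular, $\gamma_{\rm ring}=\rho^2$.*

*Proof.* Put $D_t(\emptyset)=0$ and, for $|u|=n\ge1$,
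$$D_t(u)=\langle t-u_n\rangle+\sum_{l<n}\langle u_{l+1}-u_l\rangle.$$
At iteration $t$ of the ring,
$$D_{t-1}(u^-)=\max\{D_t(u)-1,0\},\qquad D_{t-1}(u^+)=D_t(u)+r-1.$$

Let $S_n$ be the random walk from $0$ with steps $-1$ and $r-1$, taken with probabilities $\beta$ and $c$. Let $Z_n$ use the same steps, except that it stays at $0$ instead of becoming negative. Write $\phi_n(D)=\mathbb P(Z_n=0\mid Z_0=D)$. Since $p_1(u)=\beta\mathbf 1\{D_1(u)=0\}$, induction in (3) gives
$$e_T(u)=\beta\,(c/\beta)^{|u|/2}\,\phi_{T-1}(D_T(u)).\tag{8}$$

Let $\nu(D)$ be the probability that a renewal process from $0$ with increments distributed as $\pi$ visits $D$. A nonempty word is determined by the residues appearing in $D_T(u)$. Therefore
$$\lambda^{2D}\sum_{u:\,D_T(u)=D}(c/\beta)^{|u|}=\mathbf 1\{D=0\}+\frac c\beta\sum_{a=0}^{r-1}\lambda^{2a}\nu(D-a)\asymp1,$$
because the process always visits $\{D-r+1,\dots,D\}$. With $n=T-1$, we get
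$$E_T\asymp\sum_{D\ge0}\big(\lambda^{-D}\phi_n(D)\big)^2.\tag{9}$$

The hitting time theorem [14] states that a walk with i.i.d. integer steps at least $-1$ first reaches $-D<0$ at time $n$ with probability $(D/n)\mathbb P(S_n=-D)$. Together with $Z_n\ge Z_0+S_n$, it gives
$$\frac Dn\,\mathbb P(S_n=-D)\le\phi_n(D)\le\mathbb P(S_n\le-D).\tag{10}$$

Let $\widetilde{\mathbb P}$ give the two steps probabilities $\beta/(\lambda\rho)$ and $c\lambda^{r-1}/\rho$. Then $\mathbb P(S_n=y)=\rho^n\lambda^{-y}\widetilde{\mathbb P}(S_n=y)$, and (10) becomes
$$\frac Dn\,\widetilde{\mathbb P}(S_n=-D)\le\frac{\phi_n(D)}{\rho^n\lambda^{D}}\le\sum_{k\ge0}\lambda^k\,\widetilde{\mathbb P}(S_n=-D-k).$$

The binomial point probabilities are at most $Cn^{-1/2}$. So the right side has squared $\ell^2$ norm at most $Cn^{-1/2}$.

By (7), the walk has negative drift under $\widetilde{\mathbb P}$. For large $n$, Chebyshev's inequality places half of its mass on at most $C\sqrt n$ points $-D$ with $D\ge n/C$. By Cauchy–Schwarz, the left side has squared $\ell^2$ norm at least $n^{-1/2}/C$. Substitution in (9) completes the proof, since $E_T>0$ for the remaining small $T$. □

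We next show that most words carrying $e_T$ reveal which ring produced them. Let $M=\lceil\ln^2T\rceil$. Let $\mathcal G$ consist of the words of length $M$ in which each adjacent pair $(j,j+1)$, taken modulo $r$, occurs more often than every pair not of this form.

**Lemma 3.** *Let $r\ge3$, and let $g_T$ be the restriction of the ring's $e_T$ to words of length at least $3M$ with all windows in $\mathcal G$. Then $\|e_T-g_T\|=o(\rho^TT^{-A})$ for every fixed $A$.*

*Proof.* By (8), (10) and Markov's inequality, every $\mu\in(0,1)$ satisfies
$$e_T(u)\le(c/\beta)^{|u|/2}\mu^{D_T(u)}R(\mu)^{T-1}.\tag{11}$$
By (7), some $\mu\in(\lambda,1)$ has $R(\mu)<\rho$. Words shorter than $3M$ then contribute at most $C^MR(\mu)^{2T}$ to the squared norm, which is negligible.

Taking $\mu=\lambda$ in (11) gives
$$e_T(u)^2\le C\rho^{2T}\,\frac1r\prod_{l<|u|}\pi(\langle u_{l+1}-u_l\rangle).$$
The factor following $C\rho^{2T}$ is the probability of $u$ under the stationary walk on $\mathbb Z_r$ with step distribution $\pi$. The pair $(j,j+a)$ has stationary frequency $\pi(a)/r$, which is strictly largest at $a=1$.

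For a finite irreducible Markov chain, a fixed deviation of the empirical pair frequencies has exponentially small probability [15, Sec. 3.1]. Thus a given window lies outside $\mathcal G$ with probability at most $Ce^{-M/C}$. Summing over at most $T$ lengths and $T$ windows bounds the remaining contribution by $C\rho^{2T}T^2e^{-M/C}$. □

## IV. When the Ring Is Optimal

For $r=2$, deleting immediate repetitions turns any order into a ring of no greater length. Since the error never increases, the ring is optimal. We now treat $r\ge3$.

### A. Three Distributed Units

The next lemma adapts the Jensen argument behind the Friedland–Karlin inequality [16] to infinite matrices.

**Lemma 4.** *Let $X$ be an entrywise nonnegative matrix on $\ell^2(\mathcal W)$, with finitely many nonzero entries in each row and column, $\|X\|\le1$, and spectral radius $\sigma>0$. Then every product $B$ of $n$ factors from $\{X,X^{\mathsf T}\}$ satisfies $\|B\|\ge\sigma^n$.*

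*Proof.* Fix $J>2n$. Choose finitely supported nonnegative unit vectors $g,h$ with $\Lambda=h^{\mathsf T}X^Jg\ge\sigma^J/2$. Draw a Markov path $(z_0,\dots,z_J)$ with probability
$$\Lambda^{-1}g(z_0)\,h(z_J)\prod_{t=1}^JX(z_t,z_{t-1}).\tag{12}$$
Let $\mu_t$ be the law of $z_t$, and let $\mu_{t-1,t}$ be the law of $(z_{t-1},z_t)$. For $\psi\ge0$, define
$$L_t(\psi)=\mathbb E\ln\frac{\psi(z_t)}{\sqrt{\mu_t(z_t)}},\qquad
a_t=\mathbb E\ln\frac{X(z_t,z_{t-1})\sqrt{\mu_{t-1}(z_{t-1})\mu_t(z_t)}}{\mu_{t-1,t}(z_{t-1},z_t)}.$$
Then $L_t(\sqrt{\mu_t})=0$, and Jensen's inequality gives $L_t(\psi)\le\ln\|\psi\|$. Moreover,
$$(X\psi)(z_t)\ge\mathbb E\left[\frac{X(z_t,z_{t-1})\,\psi(z_{t-1})\,\mu_t(z_t)}{\mu_{t-1,t}(z_{t-1},z_t)}\;\Big|\;z_t\right].$$
Apply Jensen's inequality to this bound, and to its analogue conditioned on $z_{t-1}$. The same constant appears in both directions:
$$L_t(X\psi)\ge a_t+L_{t-1}(\psi),\qquad L_{t-1}(X^{\mathsf T}\psi)\ge a_t+L_t(\psi).\tag{13}$$
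Taking $\psi=\sqrt{\mu_{t-1}}$ in the first inequality shows that $a_t\le0$.

By the Markov property, (12) also equals $\prod_{t=1}^J\mu_{t-1,t}/\prod_{t=1}^{J-1}\mu_t$, evaluated along the path. Hence
$$\sum_{t=1}^Ja_t=\ln\Lambda-L_0(g)-L_J(h)\ge\ln\Lambda.$$

Now apply $B$ to $\sqrt{\mu_t}$, where $n\le t\le J-n$. Use (13) at each factor, raising the index for $X$ and lowering it for $X^{\mathsf T}$. This gives $\ln\|B\|\ge\sum_{l=1}^na_{t+o_l}$, with offsets $o_l$ independent of $t$. Summing over $t$ and using $a_t\le0$ yields
$$(J-2n+1)\ln\|B\|\ge n\ln\Lambda.$$
Let $J\to\infty$. □

**Theorem 2.** *Let $r=3$ and $c\in(1/3,1)$. For every order $w$ and every $T\ge1$,*
$$E_T(w)\ge C^{-1}T^{-3}\gamma_{\rm ring}^T.$$
*Consequently, $\gamma(w)\ge\gamma_{\rm ring}$.*

*Proof.* A cyclic relabeling of the letters gives a permutation matrix $U$ with $U^3=I$ and $Q_j=U^{1-j}Q_1U^{j-1}$. Put $X=Q_1UQ_1$. For $l\ne j$, we have
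$$Q_lQ_j=U^{1-l}\,(Q_1U^{l-j}Q_1)\,U^{j-1}.$$
The middle factor is $X$ or $X^{\mathsf T}$, because $l-j\equiv\pm1\pmod3$.

After immediate repetitions are deleted, $Q_{i_T}\cdots Q_{i_1}$ therefore has the same norm as a product of at most $T-1$ factors from $\{X,X^{\mathsf T}\}$. The ring gives $X^{T-1}$, so Theorem 1 shows that the spectral radius of $X$ is at least $\rho$. Lemma 4 yields $\|[e_T]\|\ge\rho^T$ for every order. Lemma 2(a) completes the proof. □

### B. Four or More Distributed Units

Let $w_k$ be the order that repeats the following pattern: $k$ loops of $(1,2,3,\dots,r)$, then $k$ loops of $(2,1,3,\dots,r)$. Every DU is still visited once per loop.

**Theorem 3.** *Fix $r\ge4$ and $c\in(1/r,1)$. As $k\to\infty$,*
$$\gamma(w_k)\le\gamma_{\rm ring}\exp\left(-\Big(\frac12-o(1)\Big)\frac{\ln k}{rk}\right).$$
*In particular, $\gamma(w_k)<\gamma_{\rm ring}$ for all sufficiently large $k$.*

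*Proof.* Put $T=rk$, and take $e_T$, $g_T$ and $\mathcal G$ from Lemma 3. Let $e_T'$, $g_T'$ and $\mathcal G'$ be their images when the letters $1$ and $2$ are exchanged. The two halves of a period of $w_k$ act as $[e_T]$ and $[e'_T]$.

The $r$ most frequent pairs of a word in $\mathcal G'$ include both $(2,1)$ and $(3,4)$. The pair $(2,1)$ prevents the word from lying in $\mathcal G$. The pair $(3,4)$ prevents its reversal from lying in $\mathcal G$. This is the only use of $r\ge4$. Thus Lemma 2(b) applies to $\mathcal G$ and $\mathcal G'$ in either role.

Fix an even integer $n$, and put
$$B=([e_T'][e_T])^{n/2},\qquad \widetilde B=([g_T'][g_T])^{n/2}.$$
By Theorem 1, $\|g_T\|\le\|e_T\|\le C\rho^TT^{-1/4}$. Starting from $[g_T]\delta_\emptyset=g_T$ and applying Lemma 2(b) $n-1$ times gives
$$\|\widetilde B\delta_\emptyset\|\le(CM^{3/2})^{n-1}\big(C\rho^TT^{-1/4}\big)^n=\rho^{nT}T^{-n/4+o(1)}.$$

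By Lemma 2(a), every factor of $B$ or $\widetilde B$ has norm at most $C\rho^TT^{3/2}$. Replacing one factor at a time and using Lemmas 2(a) and 3, we find that $\|B-\widetilde B\|=o(\rho^{nT}T^{-A})$ for every $A$. So the last bound also holds for $\|B\delta_\emptyset\|$.

One further application of Lemma 2(a) gives
$$\|B\|\le\rho^{nT}T^{3/2-n/4+o(1)}.$$
The order $w_k$ applies $B$ repeatedly, once every $nT$ iterations, and no iteration increases the error. Hence
$$\gamma(w_k)\le\|B\|^{2/(nT)}\le\rho^2\,T^{(3/n-1/2+o(1))/T}.$$
Since $n$ is arbitrary, the theorem follows. □

By the definition of $E_T$, the comparison carries over to finite systems. For $k$ as in Theorem 3 and each sufficiently large number of iterations, $w_k$ has a smaller noiseless mean-square error than the ring once $K$ is large enough.

## V. The Best Order at Large Antenna Ratios

If every iteration used a new independent block, the mean-square error would fall by exactly the factor $\beta$. We measure the loss per loop caused by reusing $r$ blocks by
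$$\varepsilon(w)=r\ln\big(\gamma(w)/\beta\big).$$

For example, [1] simulates $128\times32$ systems with $q=8$, for which $r=16$ and $c=1/4$. With these parameters, Theorem 1 gives $\gamma_{\rm ring}^r\approx0.028$, whereas $\beta^r\approx0.010$.

### A. A Lower Bound for All Orders

**Theorem 4.** *For $c\in(1/r,1)$, every order satisfies $E_T(w)\ge\beta^T$ and*
$$\varepsilon(w)\,e^{\varepsilon(w)}\ge rc\,\beta^{r-2}.$$

*Proof.* We first use a monotonicity argument of the kind found in [17]. If $u\in\mathcal W$ is a subsequence of $v\in\mathcal W$, then $u^-$ is a subsequence of $v^-$, and $u^+$ is a subsequence of $v^+$. By induction in (3), $p_t(u)\ge p_t(v)$ for all $t$.

Let $j=i_t$, and let $A=e_{t-1}(u)$ and $B=e_{t-1}(uj)$ be the values on one pair. Monotonicity gives $0\le B\le\sqrt{c/\beta}\,A$. So the squared norm on this pair after the iteration is
$$(\sqrt\beta A+\sqrt cB)^2\ge\beta(A^2+B^2)+B^2.$$
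Summing over pairs gives $E_t\ge\beta E_{t-1}$.

Suppose that DU $j$ was last visited $d_t$ iterations earlier. Just after that visit, words ending in $j$ carried a fraction $c$ of the squared norm. Each intervening iteration preserves at least a fraction $\beta$ of each of their coefficients. Therefore
$$E_t\ge\beta E_{t-1}+c\,\beta^{2d_t-2}E_{t-d_t}.$$
In terms of $y_t=\ln(E_t/(\beta E_{t-1}))\ge0$, this reads
$$y_t\ge\ln\Big(1+c\,\beta^{d_t-2}\exp\Big(-\sum_{t-d_t<s<t}y_s\Big)\Big).\tag{14}$$

All but at most $r$ of the first $T$ iterations are repeat visits. Their gaps $d_t$ sum to at most $rT$, and each $s$ lies in at most $r-1$ of the intervals $(t-d_t,t)$.

Average (14), using that $\ln(1+e^x)$ is convex and increasing. Along a sequence of $T$ attaining the $\liminf$, the mean of the $y_t$ tends to $\varepsilon/r$, and we obtain
$$e^{\varepsilon/r}\ge1+c\,\beta^{r-2}e^{-(r-1)\varepsilon/r}.$$
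Thus $c\beta^{r-2}\le e^\varepsilon(1-e^{-\varepsilon/r})\le\varepsilon e^\varepsilon/r$. □

### B. An Order With a Period of Two Loops

Put $b=\lceil\sqrt{r/c}\,\rceil$, and divide $1,\dots,r$ into consecutive groups with sizes in $[b,2b)$. The order $w^\star$ follows the ring in odd loops. In even loops it visits the groups in the same sequence, but traverses each group backwards.

**Theorem 5.** *As $rc\to\infty$, uniformly in $c\in(1/r,1)$,*
$$\varepsilon_{\rm ring}=\beta^{(1/2+o(1))r},\qquad \inf_w\varepsilon(w)=\beta^{(1+o(1))r},\qquad \varepsilon(w^\star)=\beta^{(1+o(1))r}.$$

*Proof.* Put $\ell=\ln(1/\beta)\ge c$. In this limit, $b\to\infty$, $b/r\to0$ and $b\ell\to\infty$. Also, $1\le rc\le r\ell$, so both $rc$ and $1/\beta$ are of the form $\beta^{-o(r)}$.

*1) The ring.* Equation (6) gives $\lambda^2=\beta+c\lambda^{2r}$ and $c\lambda^{2r-2}\le1/r$. Hence $(1-1/r)\lambda^2\le\beta\le\lambda^2$, so $\beta^{r/2}\le\lambda^r\le2\beta^{r/2}$. By Theorem 1,
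$$\varepsilon_{\rm ring}=2r\ln(1+c\lambda^r/\beta)-r\ln(1+c\lambda^{2r}/\beta).$$
This is within absolute constant factors of $rc\,\beta^{r/2-1}$, which proves the first claim.

Theorem 4 gives $\varepsilon(w)\ge\beta^r/e$ for every order. It remains to bound $\varepsilon(w^\star)$ from above. In $w^\star$, the time between any two visits to one DU is within $2b$ of a positive multiple of $r$.

*2) One path.* Consider a path of the random word in (4) that ends at $u=u_1\cdots u_n$. Let $t_l$ be the last time at which its length rises to $l$, so that $i_{t_l}=u_l$. Put $t_0=0$ and $t_{n+1}=T+1$.

During the stretch strictly between $t_l$ and $t_{l+1}$, the word starts at $u_1\cdots u_l$, keeps this prefix, and returns to it. With $d=t_{l+1}-t_l$, this event has probability $\beta^{d-1}\sum_P(c/\beta)^{|P|}$. Here $P$ ranges over the admissible sets of steps at which the move $+$ is taken. We claim that
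$$\sum_P(c/\beta)^{|P|}\le F(d):=\begin{cases}1,&d<r-2b,\\ \beta^{-\delta d},&d\ge r-2b,\end{cases}\tag{15}$$
where $\delta=2/(b\ell)+200b/r=o(1)$.

Say that an entry of the word is *touched* when it is appended, or when it is the last entry and its DU is visited. Join consecutive touches of each entry in $[t_l,t_{l+1})$ by an arc. Entries appended during the stretch are also removed during it, and $u_l$ is touched at $t_l$ if $l\ge1$. So every step in $P$ is an endpoint of an arc.

Each arc joins two visits to one DU, which proves the first case of (15). Arcs do not cross, because only the last entry can be touched.

For the second case, cut $[t_l,t_{l+1})$ into at most $10d/r$ cells of length at most $r/8$. Join two cells if some arc connects them. The resulting graph is outerplanar, so it has at most $20d/r$ edges.

Arcs belonging to one edge are nested, and their lengths differ by at most $r/4$. These lengths are therefore close to the same multiple of $r$, and differ by at most $4b$. Their endpoints thus lie in two intervals of length $4b$.

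Divide the stretch into at most $\lceil d/b\rceil$ consecutive runs of $b$ steps. By the above, $P$ meets at most $200d/r$ of them. Summing over the choice of runs and over all subsets of their union gives
$$\sum_P(c/\beta)^{|P|}\le2^{\lceil d/b\rceil}(1+c/\beta)^{200bd/r}\le\beta^{-\delta d},$$
which proves (15).

Put $a(d)=\sqrt c\,\beta^{(d-1)/2}F(d)$. By (4) and (15),
$$e_T(u)\le\frac{\beta^{T/2}}{\sqrt c}\sum_{\substack{1\le t_1<\dots<t_n\le T\\ i_{t_l}=u_l}}\ \prod_{l=0}^na(t_{l+1}-t_l).\tag{16}$$

*3) Two paths.* Extend $w^\star$ periodically to $t=0$, and call $(t,t')$ a *state* if $i_t=i_{t'}$. For $d,d'\ge1$, give the transition from a state $(t,t')$ to a state $(t+d,t'+d')$ the weight
$$a(d)\,a(d')\,e^{-\eta(d+d')/2},$$
where $\eta>0$ is chosen below. Squaring (16) and summing over $u$ gives
$$E_T\le c^{-1}\beta^Te^{\eta(T+1)}G_T,\tag{17}$$
where $G_T$ is the total weight of all sequences of transitions from $(0,0)$ to $(T+1,T+1)$.

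Visits to one DU are more than $r/2$ apart. So, from a given state, at most $m(1+2m/r)$ transitions have $d+d'<m$. For $m\ge b$, this number is at most $3(m\ell)^2/c$. Hence, uniformly for $D\ge b$, the transitions with $d+d'\ge D$ have total weight at most
$$\sum_{k\ge1}3\big((k+1)D\ell\big)^2\beta^{(1/2-\delta)kD-1}\le\beta^{(1/2-o(1))D}.\tag{18}$$
Choose $\zeta=\beta^{(1/2-o(1))r}$ so that this total is at most $\zeta$ for $D=r-2b$, and at most $\zeta^2$ for $D=2r-4b$.

Call a state *even* if its two times lie in loops of equal parity, and *odd* otherwise. In an even state, $t-t'$ is a multiple of $2r$. In an odd state, it is within $2b$ of an odd multiple of $r$. There are three kinds of transitions out of a state.

- A change of parity requires $|d-d'|\ge r-2b$. These transitions have total weight at most $\zeta$.
- From even to even, the transitions with $d=d'<r-2b$ weigh at most $\sum_{d\ge1}c\beta^{d-1}e^{-\eta d}\le c/(c+\eta)$. All others have $d+d'\ge2r-4b$ and weigh at most $\zeta^2$ in total.
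- In an odd state, $(t+t')/2$ is congruent modulo $r$ to $r/2$ plus the center of a group. Such points are at least $b$ apart. Transitions from odd to odd therefore have $d+d'\ge2b$, and by (18) their total weight is eventually at most $1/2$.

Set $\eta=6c\zeta^2$. Let $V=1$ on even states and $V=2\zeta$ on odd states. Multiply each transition weight by the ratio of $V$ at its target to $V$ at its source. For small $\zeta$, the weights leaving an even state now sum to at most
$$\frac1{1+6\zeta^2}+3\zeta^2\le1,$$
and those leaving an odd state sum to at most $1/2+1/2$.

The new weights define a substochastic chain that visits each state at most once. Since $V=1$ at both ends, $G_T$ is its probability of reaching $(T+1,T+1)$, so $G_T\le1$. By (17),
$$\varepsilon(w^\star)\le r\eta=6rc\,\zeta^2=\beta^{(1-o(1))r}.\qquad\square$$

## VI. Conclusion

For noiseless, unit-step block Kaczmarz detection in large Rayleigh channels, the ring has the best convergence factor among channel-independent orders exactly when there are at most three DUs. With more DUs, occasionally exchanging two neighbors is strictly faster. At large antenna ratios, reversing short groups in every second loop reduces the loss to the least possible, up to lower-order terms in the exponent.

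These results let $K$ grow before $T$, and they do not quantify the gain over a few loops or in the presence of noise. For fixed $r\ge4$, the exact value of $\inf_w\gamma(w)$ remains open, as does the question of whether any periodic order attains it.
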